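# Exact Semidefinite Recovery of Two-Dimensional Harmonics from Few Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the recovery of $r$ two-dimensional (2-D) sinusoids from a random subset of $n=(4M+1)^2$ regularly spaced samples. Chi and Chen showed that atomic norm minimization succeeds from about $r\log r\log n$ samples when the signs are random and the frequencies are $1.19/M$ apart. Their guarantee does not cover the semidefinite relaxation used to compute the estimate. We prove that this relaxation is itself exact. The result holds for arbitrary complex amplitudes, at separation $0.8/M$, from $O(r\log(n/\delta))$ samples with failure probability $\delta$. With an extra factor $\log^2(2r)$, one sample set serves all separated signals. The proof builds a sum-of-squares certificate within the degree that the relaxation allows, and shows that it survives subsampling.

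**Index Terms**—atomic norm, harmonic retrieval, semidefinite relaxation, sum of squares, two-level Toeplitz matrix

## I. INTRODUCTION

A radar target has a delay and a Doppler shift, a plane wave reaching a planar array has two angles, and a point source in an image has two coordinates. In each case the data are a sum of a few 2-D sinusoids. Samples are costly, so one wants to find the frequencies from as few of them as possible.

Compressive sensing achieves this with $O(r\log n)$ random samples when the frequencies lie on the DFT grid [1]. For continuous frequencies, the $\ell_1$ norm is replaced by the total variation norm or, equivalently, the atomic norm. Candès and Fernandez-Granda [2] proved exact recovery of separated frequencies from complete data. Tang *et al.* [3] treated random samples in one dimension, and Chi and Chen [4] did so in two.

In one dimension the atomic norm is computed exactly by a semidefinite program (SDP). In two dimensions the corresponding SDP is only a relaxation, because a positive semidefinite two-level Toeplitz matrix need not be a nonnegative mixture of atoms. The theorem of [4] therefore concerns one program while its experiments solve another.

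We prove a recovery theorem for the SDP itself. It implies the theorem of [4], and it also removes the random signs, removes a logarithmic factor, and reduces the separation. To our knowledge it is the first guarantee for this SDP with arbitrary amplitudes under a 2-D separation condition alone.

Section II gives the model and reviews earlier results. Section III states the theorem, Section IV describes the certificate, and Section V concludes. The longer proofs are in the appendices. Throughout, $\mathrm j=\sqrt{-1}$, inner products are linear in the first argument, and $c,C$ are positive universal constants whose values may change.

## II. PROBLEM FORMULATION AND RELATED WORK

### A. Problem Formulation

Let $J=\{-2M,\dots,2M\}^2$ and $n=|J|$. For $f=(f^{(1)},f^{(2)})$ in the torus $[0,1)^2$, put $e_k(f)=e^{\mathrm j2\pi k\cdot f}$ and $\boldsymbol c(f)=n^{-1/2}(e_k(f))_{k\in J}$. The signal is
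$$x^\star=\sum_{i=1}^r d_i\,\boldsymbol c(f_i),\qquad d_i\in\mathbb C\setminus\{0\},$$
with frequency set $\Omega=\{f_1,\dots,f_r\}$. Write $|f-f'|$ for the wrap-around $\ell_\infty$ distance and $\Delta_{\min}=\min_{i\ne l}|f_i-f_l|$.

We observe $x^\star$ on a set $T\subset J$ of size $m$. Atomic norm minimization is the program
$$\min_x\ \|x\|_{\mathcal A}\quad\text{subject to}\quad x_T=x^\star_T,\tag{1}$$
where $\|x\|_{\mathcal A}$ is the least value of $\sum_l|a_l|$ over all decompositions $x=\sum_l a_l\boldsymbol c(\theta_l)$. Its relaxation [4, eq. (16)] is
$$\min_{S,x,t}\ \tfrac12\operatorname{tr}S+\tfrac12t\quad\text{subject to}\quad\begin{bmatrix}S&x\\x^*&t\end{bmatrix}\succeq0,\quad x_T=x_T^\star.\tag{2}$$
Here $S\in\mathbb C^{J\times J}$ is two-level Toeplitz, meaning that $S_{kl}$ depends only on $k-l$.

We call (2) *exact* if its only minimizer is
$$S=\sum_i|d_i|\,\boldsymbol c(f_i)\boldsymbol c(f_i)^*,\qquad x=x^\star,\qquad t=\|d\|_1.\tag{3}$$
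The same formulas turn any atomic decomposition of a feasible point of (1) into a feasible point of (2) with the same cost. Hence exactness of (2) implies that $x^\star$ is the unique solution of (1).

### B. Earlier Guarantees

Theorem 1 of [4] assumes $M\ge256$, independent random real signs, $\Delta_{\min}\ge1.19/M$, and
$$m\ge C\max\{\log^2(M/\delta),\ r\log(r/\delta)\log(M/\delta)\}.$$
It concludes that (1) recovers $x^\star$ with probability at least $1-\delta$. Random complex signs are allowed with a different separation constant.

For complete data and $M\ge1000$, Valiulahi *et al.* [5] lowered the separation to $0.84/M$, the best published constant that we know. Poon, Keriven and Peyré [6] removed the random signs in a general setting, using a golfing scheme. Their sample bound contains a term $r\log r\log(r/\delta)$, and their statement on the torus uses a separation growing like $r^{1/4}$. Both results concern the unrelaxed problem.

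On the computational side, (2) is the first level of a hierarchy of increasingly large SDPs [7]; see also [8]. Its tightness can be checked after solving it, for instance when the optimal $S$ has rank below $4M+1$ [4], [9]. That test does not predict success, and separated signals can have rank of order $M^2$. A different SDP, based on Hankel matrix completion, is guaranteed with $O(r\log^4n)$ samples under an incoherence condition [10].

## III. EXACT RECOVERY BY THE SEMIDEFINITE PROGRAM

Call $x^\star$ *separated* if
$$\Delta_{\min}\ \ge\ \Delta:=0.8/M.\tag{4}$$
No condition is placed on the amplitudes.

**Theorem 1.** *There are universal constants $C$ and $M_0$ with the following properties. Let $0<\delta<1$, and let $T$ be uniformly distributed among the subsets of $J$ of size $m$.*

*(a) Fix a separated signal with $r$ frequencies. If*
$$m\ge C\,r\log(n/\delta),\tag{5}$$
*then (2) is exact with probability at least $1-\delta$.*

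*(b) If*
$$m\ge C\,r\big(\log^2(2r)\log n+\log(1/\delta)\big),\tag{6}$$
*then, with probability at least $1-\delta$, (2) is exact simultaneously for all separated signals with at most $r$ frequencies.*

*(c) If $M\ge M_0$ and $T=J$, then (2) is exact for every separated signal.*

*In each case $x^\star$ is also the unique solution of (1).*

The proof is in Appendix B. Part (a) has weaker hypotheses and a stronger conclusion than [4, Theorem 1]. In terms of the cutoff $f_c=2M$, condition (4) reads $1.6/f_c$, against $2.38/f_c$ in [2], [4] and $1.68/f_c$ in [5]. The constants $C$ and $M_0$ from our proof are large, and we have not computed them.

The Dirac comb example of [1] shows that (5) has the optimal order when $\delta\le1/n$. Let $r=q^2$ with $3\le q\le1.25M$, and place unit amplitudes on the grid of spacing $1/q$. This signal is separated and has at most $(4M/q+1)^2\le2n/r$ nonzero samples. If $m\le n/2$, then $T$ misses all of them with probability at least $(1-4/r)^m\ge e^{-8m/r}$. In that event $x^\star$ and $-x^\star$ give the same data. Every method therefore needs
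$$m\ge\min\{n/2,\ (r/8)\log(1/(2\delta))\}.$$

## IV. A SUM-OF-SQUARES CERTIFICATE

From now on (4) holds and $M$ exceeds a sufficiently large universal constant. Let $\mathcal P_a$ be the space of trigonometric polynomials $p=\sum_k\hat p(k)e_k$ with spectrum in $[-a,a]^2$. Norms of polynomials are $L^q$ norms on the torus. Put $D=1.99M$, and let $\mathcal P(T)$ consist of the polynomials in $\mathcal P_D$ with spectrum in $T$. A polynomial is *flat* if it and its gradient vanish on $\Omega$.

Let $(S,x,t)$ be feasible for (2). There are vectors $u_k$ $(k\in J)$ and $z$ in a finite-dimensional Hilbert space $\mathcal H$ such that
$$\langle u_k,u_l\rangle=nS_{kl},\qquad\langle u_k,z\rangle=\sqrt n\,x_k,\qquad\|z\|^2=t.$$
Define $u(p)=\sum_k\hat p(k)u_k$ on $\mathcal P_{2M}$. Since $S$ is Toeplitz, the rule $L(e_{k-l})=nS_{kl}$ defines a linear functional on $\mathcal P_{4M}$. It satisfies
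$$L(p\bar q)=\langle u(p),u(q)\rangle\quad(p,q\in\mathcal P_{2M}),\qquad L(1)=\operatorname{tr}S.\tag{7}$$

Thus $L$ is nonnegative on sums of squared moduli of elements of $\mathcal P_{2M}$. It may be negative on other nonnegative polynomials, so the usual dual condition $|Q|\le1$ does not suffice. We start from a partition of unity by squares.

**Proposition 1.** *There is a finite family $\phi_1,\phi_2,\ldots\in\mathcal P_{0.994M}$ with $\sum_a|\phi_a|^2=1$ such that, for $1\le i\le r$,*
$$\phi_i(f_i)=1,\qquad|\phi_i(f)|\le C(1+M|f-f_i|)^{-4}.\tag{8}$$

The family is constructed in Appendix C, and we use that particular family below. Necessarily $\phi_a(f_i)=0$ for $a\ne i$. Put
$$h_i=|\phi_i|^2\quad(i\le r),\qquad g=\sum_{a>r}|\phi_a|^2.$$
Each $h_i$ takes values in $[0,1]$ and equals $0$ or $1$ at each point of $\Omega$, so its gradient vanishes on $\Omega$.

The next result, proved in Appendix D, says that $L(g)$ controls $L$ on all flat polynomials of slightly reduced degree. Its constant does not depend on $r$ or $M$.

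**Proposition 2.** *There is a universal constant $C_1\ge1$ such that, at every feasible point of (2),*
$$|L(R)|\le C_1\|R\|_\infty\,L(g)\qquad\text{for all flat }R\in\mathcal P_{2D}.\tag{9}$$
*If $L(g)=0$, there are $v_1,\dots,v_r\in\mathcal H$ with $u(p)=\sum_ip(f_i)v_i$ for all $p\in\mathcal P_{2M}$.*

Let $\zeta_i=\bar d_i/|d_i|$ for $i\le r$ and $\zeta_a=0$ for $a>r$. Define
$$Q_0=\sum_{i\le r}\zeta_ih_i,\qquad\epsilon_0=1/(6C_1).$$

**Proposition 3.** *The program (2) is exact if both of the following hold:*

*(i) the map $p\mapsto(p(f_i))_{i\le r}$ sends $\mathcal P(T)$ onto $\mathbb C^r$;*

*(ii) there is $Q\in\mathcal P(T)$ such that $Q-Q_0$ is flat and $\|Q-Q_0\|_\infty\le\epsilon_0$.*

*Proof.* Take any feasible point. By Proposition 1,
$$1-|Q_0|^2=\sum_{a,b}\big(1-\operatorname{Re}\zeta_a\bar\zeta_b\big)|\phi_a\phi_b|^2.$$
The coefficients are nonnegative, and $\phi_a\phi_b\in\mathcal P_{2M}$. The terms with $a>r$ add up to $g$. Hence $L(1-|Q_0|^2)\ge L(g)\ge0$.

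The polynomial $|Q_0|^2-|Q|^2\in\mathcal P_{2D}$ is flat and bounded by $3\epsilon_0$. So (9) gives $L(1-|Q|^2)\ge\frac12L(g)$.

Because $Q$ has spectrum in $T$,
$$\langle u(Q),z\rangle=\sqrt n\sum_k\hat Q(k)x^\star_k=\sum_id_iQ(f_i)=\|d\|_1.$$
Together with (7), this yields
$$\operatorname{tr}S+t-2\|d\|_1=L(1-|Q|^2)+\|z-u(Q)\|^2\ge\tfrac12L(g)+\|z-u(Q)\|^2.$$
Therefore (3) is optimal, and every minimizer has $L(g)=0$ and $z=u(Q)$.

At a minimizer, take the vectors $v_i$ of Proposition 2. Then $x=\sum_i\langle v_i,z\rangle\boldsymbol c(f_i)$. By (i), the vectors $\boldsymbol c(f_i)_T$ are linearly independent, so $\langle v_i,z\rangle=d_i$ and $x=x^\star$. For $i\ne l$,
$$\langle v_i,v_l\rangle=L(\phi_i\bar\phi_l)=\langle u(\phi_i\bar\phi_l),u(1)\rangle=0,$$
since $\phi_i\bar\phi_l\in\mathcal P_{2M}$ vanishes on $\Omega$. Finally, $z=\sum_i\zeta_iv_i$ gives $d_i=\bar\zeta_i\|v_i\|^2$, so $\|v_i\|^2=|d_i|$. This identifies $S$ and $t$ with (3). ∎

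## V. CONCLUSIONS

The two-level Toeplitz relaxation recovers separated 2-D harmonics with arbitrary amplitudes from $O(r\log(n/\delta))$ random samples. Under the hypotheses of Theorem 1, higher levels of the semidefinite hierarchy are unnecessary. We do not claim that the constant $0.8$ is optimal. Useful constants for small arrays, and error bounds for (2) with noisy data, are not addressed here.

## APPENDIX A: USEFUL LEMMAS

The first lemma collects standard estimates.

**Lemma 1.** *(a) For $p\in\mathcal P_{2M}$ and $\alpha=1,2$, $\|\partial_\alpha p\|_\infty\le4\pi M\|p\|_\infty$. There is a grid $\mathcal G$ of at most $Cn$ points with $\|p\|_\infty\le2\max_{\mathcal G}|p|$ for all such $p$.*

*(b) If $|\psi_i(f)|\le C(1+M|f-f_i|)^{-3}$, then $\|\sum_ia_i\psi_i\|_q\le CM^{-2/q}\|a\|_q$ for $q=1,2,\infty$.*

*(c) For $p\in\mathcal P_{2M}$ and $v_i\in\mathcal H$,*
$$\sum_i|p(f_i)|^2\le CM^2\|p\|_2^2,\qquad\sum_{k\in J}\Big\|\sum_ie_k(f_i)v_i\Big\|^2\le CM^2\sum_i\|v_i\|^2.$$

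*Proof.* Part (a) is Bernstein's inequality, applied with a grid of spacing $c/M$.

The functions $(1+M|f-f_i|)^{-3}$ have integrals at most $CM^{-2}$, and by (4) their sum is at most $C$. This gives (b), using Cauchy–Schwarz for $q=2$.

For (c), write $p=p*V$, where $\hat V(k)$ is a fixed smooth cutoff, equal to $1$ on $[-2,2]^2$, evaluated at $k/M$. Then $|V(f)|\le CM^2(1+M|f|)^{-3}$, so the first bound is the adjoint of (b) with $q=2$. The second is the adjoint of the first, applied in each coordinate of $\mathcal H$. ∎

The next lemma is a form of the polynomial kernel method [11], [12].

**Lemma 2.** *Let $K^\ell_\theta(f)=(2\ell+1)^{-1}\sum_{\|k\|_\infty\le\ell}e_k(f-\theta)$. This kernel is real, and $\int(K^\ell_\theta)^2d\theta=1$. Every $R\in\mathcal P_{0.998(2\ell+1)}$ can be written as*
$$R=\int\tilde R(\theta)\,(K^\ell_\theta)^2\,d\theta,\qquad\|\tilde R\|_\infty\le C\|R\|_\infty.$$

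*Proof.* The Fourier coefficients of $(K_0^\ell)^2$ are $\prod_\alpha(1-|k_\alpha|/(2\ell+1))_+$. Fix a compactly supported Lipschitz function $\psi$ on $\mathbb R$ that equals $1/(1-|x|)$ for $|x|\le0.998$. Its Fourier transform is integrable, because $\psi,\psi'\in L^2$.

Define $\tilde R$ by multiplying $\hat R(k)$ by $\prod_\alpha\psi(k_\alpha/(2\ell+1))$. The identity follows by comparing coefficients. Moreover, $\tilde R$ is an integral of translates of $R$ against a density of $L^1$ norm $\|\hat\psi\|_1^2$, which gives the bound. ∎

We also use two published concentration results.

**Lemma 3** (Matrix Chernoff bound [13]). *Let $Y$ be a sum of independent positive semidefinite $\ell\times\ell$ matrices of norm at most $B$, with $\mathbb EY\succeq\mu I$. Then $Y\succeq\frac\mu2I$ with probability at least $1-\ell e^{-\mu/(8B)}$.*

**Lemma 4** ([14, Theorem 1.1]). *There are universal $\tau_0,c_0,c_1>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of $X\in\mathbb C^\ell$, where $\|X\|_\infty\le1$. Let $\mathcal U\subset\{a:\|a\|_1\le\sqrt s\}$ and $0<\tau<\tau_0$. If $m\ge c_0\tau^{-2}s\log(e\ell)\log^2(s/\tau)$, then with probability at least $1-2e^{-\tau^2m/s}$,*
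$$\sup_{a\in\mathcal U}\Big|\frac1m\sum_l|\langle a,X_l\rangle|^2-\mathbb E|\langle a,X\rangle|^2\Big|\le c_1\tau\Big(1+\sup_{a\in\mathcal U}\mathbb E|\langle a,X\rangle|^2\Big).$$

## APPENDIX B: PROOF OF THEOREM 1

We verify conditions (i) and (ii) of Proposition 3. After some reductions, we treat a fixed signal and then all signals at once.

### A. Reductions and Interpolation

For part (c), take $Q=Q_0$. Condition (i) holds because $h_i\in\mathcal P_D$.

In parts (a) and (b) we may assume $M\ge M_0$, since otherwise a large $C$ makes the hypotheses incompatible with $m\le n$. We may also draw $m$ indices independently and uniformly from $J$. Indeed, their distinct values can be completed at random to a uniform $m$-subset, and (i) and (ii) persist when $T$ grows.

Define $\mathcal J:\mathcal P_D\to\mathbb C^{3r}$ and $H:\mathbb C^{3r}\to\mathcal P_D$ by
$$\mathcal Jp=\big(p(f_i),\,M^{-1}\partial_1p(f_i),\,M^{-1}\partial_2p(f_i)\big)_{i\le r},$$
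$$Hy=\sum_ih_i\Big(y_{i0}+\frac M{2\pi}\sum_{\alpha=1,2}y_{i\alpha}\sin2\pi\big(f^{(\alpha)}-f_i^{(\alpha)}\big)\Big).$$
Then $\mathcal JH=I$ and $Q_0=H\mathcal JQ_0$. By (8) and Lemma 1,
$$\|\mathcal Jp\|_\infty\le C\|p\|_\infty,\qquad\|Hy\|_q\le CM^{-2/q}\|y\|_q\quad(q=1,2,\infty).\tag{10}$$
In particular, $(I-H\mathcal J)p$ is flat and bounded by $C\|p\|_\infty$.

### B. A Fixed Signal

We use the golfing scheme with discarded batches [15], [16], which was brought off the grid in [6]. Here the steps are damped, so that each batch needs only $O(r)$ samples.

Let $\Lambda=\lceil\log(n/\delta)\rceil$, let $\eta\in(0,1)$ be a small constant, and put $b=\lceil C_0r/\eta^2\rceil$. Write $\rho(y)=\|y\|_2/\sqrt r$. Note that $r\le\Delta^{-2}\le n$.

*One batch.* Fix $y\neq0$, and let $p=Hy$ and $\rho=\rho(y)$. From $b$ fresh indices form
$$\tilde p=\frac nb\sum_{l=1}^b\hat p(k_l)e_{k_l}\in\mathcal P(T),\qquad Z=p-\tilde p.$$
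Then $\mathbb EZ=0$. By (10),
$$|n\hat p(k)|\le n\|p\|_1\le Cr\rho,\qquad\mathbb E|n\hat p(k_l)|^2=n\|p\|_2^2\le Cr\rho^2.$$
Since $\|\mathcal Je_k\|_2^2\le Cr$, we get $\mathbb E\rho(\mathcal JZ)^2\le Cr\rho^2/b$. For each $f$ and $\lambda>0$, the scalar Bernstein inequality gives
$$\Pr(|Z(f)|>\lambda\eta\rho)\le4\exp\big(-cC_0\lambda^2/(1+\lambda)\big).$$
For a large universal $C_0$, Markov's inequality and integration of this tail give
$$\Pr\big(\rho(\mathcal JZ)\le\rho/2\big)\ge\tfrac12,\qquad\mathbb E\exp\frac{|Z(f)|}{\eta\rho}\le2.\tag{11}$$
Call the batch *good* if $\rho(\mathcal JZ)\le\rho/2$. If $y=0$, then $Z=0$, the batch is good, and we read the ratio in (11) as zero.

*Iteration.* Start from $y_0=\mathcal JQ_0$, for which $\rho(y_0)=1$. For $0\le\ell<24\Lambda$, form $\tilde p_\ell$ and $Z_\ell$ from $y_\ell$ and a fresh batch. Write $\rho_\ell=\rho(y_\ell)$. Set $\gamma_\ell=1/\max\{1,\Lambda\rho_\ell\}$ if the batch is good and $\gamma_\ell=0$ otherwise, and let
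$$y_{\ell+1}=(1-\gamma_\ell)y_\ell+\gamma_\ell\mathcal JZ_\ell.$$
Then $Hy_\ell-Hy_{\ell+1}=\gamma_\ell\tilde p_\ell+\gamma_\ell(I-H\mathcal J)Z_\ell$. Summing, with $y'=y_{24\Lambda}$,
$$Q_0=\sum_\ell\gamma_\ell\tilde p_\ell+(I-H\mathcal J)\sum_\ell\gamma_\ell Z_\ell+Hy'.\tag{12}$$

A good batch lowers $\rho_\ell$ by at least $\frac12\min\{\rho_\ell,1/\Lambda\}$, and any other batch leaves it unchanged. After $2\Lambda$ good batches it is at most $1/\Lambda$, and each further good batch at least halves it.

By (11), the number of good batches stochastically dominates a binomial variable with parameters $24\Lambda$ and $\frac12$. By Hoeffding's inequality it is at least $6\Lambda$, except with probability $e^{-3\Lambda}\le\delta/3$. Outside that event, $\rho(y')\le2^{-4\Lambda}\le n^{-2}$, so $\|y'\|_2\le1/n$.

Next, $\gamma_\ell\rho_\ell\le1/\Lambda$ always holds. Applying (11) conditionally at each step gives, for fixed $f$,
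$$\Pr\Big(\Big|\sum_\ell\gamma_\ell Z_\ell(f)\Big|>20\eta\Big)\le\Pr\Big(\sum_\ell\frac{|Z_\ell(f)|}{\eta\rho_\ell}>20\Lambda\Big)\le2^{24\Lambda}e^{-20\Lambda}\le e^{-3\Lambda}.$$
A union bound over $\mathcal G$ shows that $\|\sum_\ell\gamma_\ell Z_\ell\|_\infty\le40\eta$, except with probability $Cn(\delta/n)^3\le\delta/3$.

*Exact interpolation.* Put $\xi_k=\mathcal Je_k$ if $\|k\|_\infty\le D$, and $\xi_k=0$ otherwise. By (10), $\mathcal J$ has a right inverse of norm at most $C/M$ from $\ell_2$ to $L^2$. Hence, for uniform $k\in J$,
$$\mathbb E\,\xi_k\xi_k^*=n^{-1}\mathcal J\mathcal J^*\succeq cI.$$
Draw $b'=\lceil Cr\Lambda\rceil$ more indices. Since $\|\xi_k\|_2^2\le Cr$, Lemma 3 gives $\Xi:=\frac1{b'}\sum_l\xi_{k_l}\xi_{k_l}^*\succeq\frac c2I$, except with probability $\delta/3$. For any $y$, the polynomial
$$P_y=\frac1{b'}\sum_l(\xi_{k_l}^*\Xi^{-1}y)\,e_{k_l}\in\mathcal P(T)$$
then satisfies $\mathcal JP_y=y$ and $\|P_y\|_\infty\le(y^*\Xi^{-1}y)^{1/2}\le C\|y\|_2$. This proves (i).

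Take $Q=\sum_\ell\gamma_\ell\tilde p_\ell+P_{y'}$. By (12), $Q-Q_0$ is flat and bounded by $C\eta+C/n$. This is at most $\epsilon_0$ for suitable universal $\eta$ and $M_0$, which proves (ii). We used $24\Lambda b+b'\le Cr\log(n/\delta)$ indices, so part (a) follows.

### C. All Signals

For uniform $k\in J$, let $X=(\overline{e_k(\theta)})_{\theta\in\mathcal G}$ if $\|k\|_\infty\le D$, and $X=0$ otherwise. Apply Lemma 4 with $s=C_2r$, a fixed $\tau<\min\{\tau_0,1/(2c_1)\}$, and
$$\mathcal U=\{a:\|a\|_1\le\sqrt s,\ \mathbb E|\langle a,X\rangle|^2=1\}.$$
Under (6), with probability at least $1-\delta$, no element of $\mathcal U$ is orthogonal to all the $X_l$. This event does not depend on the signal, and we assume that it holds.

Suppose that $\sum_\theta a_\theta p(\theta)=0$ for all $p\in\mathcal P(T)$. Then $a$ is orthogonal to every $X_l$, so by scaling $\mathbb E|\langle a,X\rangle|^2\le\|a\|_1^2/s$. By Cauchy–Schwarz,
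$$\Big|\sum_\theta a_\theta p(\theta)\Big|\le\sqrt{n/s}\,\|p\|_2\|a\|_1\qquad\text{for all }p\in\mathcal P_D.$$
By duality in $\ell_\infty(\mathcal G)$ and Lemma 1(a), every $p\in\mathcal P_D$ therefore has an approximant $\tilde p\in\mathcal P(T)$ with
$$\|p-\tilde p\|_\infty\le2\sqrt{n/s}\,\|p\|_2.$$

Now take any separated signal with at most $r$ frequencies. For $p=Hy$, (10) bounds this error by $\eta\|y\|_\infty$, where $\eta=C/\sqrt{C_2}$. Starting from any $y_0$, let $\tilde p_\ell$ approximate $Hy_\ell$, and put $Z_\ell=Hy_\ell-\tilde p_\ell$ and $y_{\ell+1}=\mathcal JZ_\ell$.

For large $C_2$ we have $\|y_{\ell+1}\|_\infty\le\frac12\|y_\ell\|_\infty$. Thus $Q=\sum_{\ell\ge0}\tilde p_\ell$ converges in $\mathcal P(T)$, and as in (12),
$$Hy_0-Q=(I-H\mathcal J)\sum_\ell Z_\ell.$$
Hence $\mathcal JQ=y_0$ and $\|Q-Hy_0\|_\infty\le C\eta\|y_0\|_\infty$. Since $y_0$ is arbitrary, (i) holds. The choice $y_0=\mathcal JQ_0$ gives (ii) for large $C_2$. This proves part (b). ∎

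## APPENDIX C: PROOF OF PROPOSITION 1

We seek a vector-valued polynomial of constant norm one whose values on $\Omega$ are orthonormal. A cosine window makes them nearly orthogonal. We then remove the remaining inner products, raising the degree by one at each step.

The step is the Gram matrix description of a quantum query, due to Barnum, Saks and Szegedy [17]. It is used for exact state conversion in [18], and related ideas are applied to multivariate polynomials in [19].

### A. The Initial Gram Matrix

Let $N=\lceil1.75M\rceil$, so that $N\Delta\ge1.4$. The positive weights
$$\omega_k=\sin\frac\pi{2N}\,\sin\frac{\pi(k+1/2)}N,\qquad0\le k<N,$$
sum to one. Let $\kappa(\tau)=|\sum_k\omega_ke^{\mathrm j2\pi k\tau}|$.

*Tail bounds.* Put $\beta=\pi/(2N)$. For $1/(2N)<\tau\le1/2$, summing geometric series gives
$$\kappa(\tau)=\frac{\sin\beta}2\,|\cos\pi N\tau|\,\big[\csc(\pi\tau-\beta)-\csc(\pi\tau+\beta)\big]\le\frac{|\cos\pi N\tau|}{4N^2\tau^2-1}.$$
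The inequality holds because $\csc x-1/x$ increases on $(0,\pi)$. It follows that $\kappa(\tau)\le\varepsilon_k$ for $k\Delta\le|\tau|\le\frac12$, where
$$\varepsilon_1=0.072,\qquad\varepsilon_k=\frac1{7.84(k^2-1/4)}\ \ (k\ge2),\qquad\sum_{k\ge2}\varepsilon_k=\frac1{11.76}<0.0851.\tag{13}$$
Only $\varepsilon_1$ needs checking.

- For $1.4\le N\tau\le1.5$, the bound is at most $0.1\pi/6.84<0.05$.
- For $N\tau\ge2$, it is at most $1/15$.
- For $N\tau=2-v$ with $0\le v\le\frac12$, it is at most $(1-4v^2)/(15-16v+4v^2)$. This is below $0.072$, because $4.288v^2-1.152v+0.08$ has negative discriminant.

*A central bound.* For large $M$,
$$\kappa(\tau)+\kappa(\tau')\le1.27\qquad\text{if }|\tau|,|\tau'|<\Delta\text{ and }|\tau-\tau'|\ge\Delta.\tag{14}$$
Indeed, by convergence of Riemann sums, $\kappa(\Delta v)$ tends uniformly on $|v|\le1$ to
$$\frac{\cos1.4\pi v}{1-7.84v^2}=\prod_{k\ge1}\Big(1-\frac{1.96v^2}{(k+1/2)^2}\Big)\le e^{-1.96(\pi^2/2-4)v^2}\le e^{-1.83v^2}.$$
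For $0<a\le2$, the inequality $\cosh x\le e^{x^2/2}$ gives
$$e^{-a(1/2+v)^2}+e^{-a(1/2-v)^2}=2e^{-a/4}e^{-av^2}\cosh(av)\le2e^{-a/4}.$$
Since $|\tau|+|\tau'|\ge\Delta$, the Gaussian is decreasing, and $2e^{-1.83/4}<1.266$, we obtain (14).

*Row sums.* Let $W=\{0,\dots,N-1\}^2$ and $w_k=\omega_{k_1}\omega_{k_2}$. Put
$$\Phi(f)=\big(\sqrt{w_k}\,e_k(f)\big)_{k\in W},$$
so that $\|\Phi(f)\|=1$. For $i\ne l$, represent $f_i-f_l$ by $(\tau_1,\tau_2)\in[-\frac12,\frac12]^2$, antisymmetrically in $(i,l)$. Then
$$G_{il}:=|\langle\Phi(f_i),\Phi(f_l)\rangle|=\kappa(\tau_1)\kappa(\tau_2).$$
Divide the pairs into five classes, where $\{\alpha,\alpha'\}=\{1,2\}$. The last column bounds $\sum_lG_{il}$ over the class, for each fixed $i$.

| Class | Condition | Row sum |
|---|---|---|
| $\mathsf A_\alpha$ | $\Delta\le\lvert\tau_\alpha\rvert<2\Delta$, $\lvert\tau_{\alpha'}\rvert<\Delta$ | $2(1.27)(0.072)<0.183$ |
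| $\mathsf B_\alpha$ | $\lvert\tau_\alpha\rvert\ge2\Delta$, $\lvert\tau_{\alpha'}\rvert<\Delta$ | $2(1.27)(0.0851)<0.217$ |
| $\mathsf C$ | $\lvert\tau_1\rvert,\lvert\tau_2\rvert\ge\Delta$ | $4(0.1571)^2<0.1$ |

To verify the table, note that a rectangle $\pm[k\Delta,(k+1)\Delta)\times(-\Delta,\Delta)$ contains at most two of the differences. If it contains two, their second coordinates are at least $\Delta$ apart. By (13) and (14), the rectangle contributes at most $1.27\varepsilon_k$. For class $\mathsf C$, use (13) and the fact that a half-open square of side $\Delta$ contains at most one difference.

The total row sum is at most $0.9$. Hence the Gram matrix of the vectors $\Phi(f_i)$ has spectrum in $[0.1,1.9]$.

### B. Removing the Inner Products

Let $\Psi$ be a vector polynomial with Gram matrix $\Gamma_{il}=\langle\Psi(f_i),\Psi(f_l)\rangle$. Let $Y$ be Hermitian with $\Gamma\pm Y\succeq0$. Choose vectors $a_i$ with Gram matrix $(\Gamma-Y)/2$ and vectors $b_i$ with Gram matrix $(\Gamma+Y)/2$.

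The assignment $\Psi(f_i)\mapsto(a_i,b_i)$ preserves inner products. After enlarging the first target space, it extends to a linear isometry $(U_0,U_1)$. A *step in direction $\alpha$* replaces $\Psi$ by
$$\Psi'(f)=\big(U_0\Psi(f),\ e^{\mathrm j2\pi f^{(\alpha)}}U_1\Psi(f)\big).$$
This preserves $\|\Psi(f)\|$ at every $f$, and it raises the largest exponent in direction $\alpha$ by at most one. The new off-diagonal Gram entries are
$$\Gamma'_{il}=e^{\mathrm j\pi\tau_\alpha}\big(\Gamma_{il}\cos\pi\tau_\alpha+\mathrm jY_{il}\sin\pi\tau_\alpha\big).\tag{15}$$

Suppose that $\Gamma_{ii}=1$ and $|\Gamma_{il}|\le sG_{il}$ for $i\neq l$, where $0<s\le1$. Put $\nu=2.9-2s$. Let $\mu_{il}$ equal $1$ on $\mathsf A_\alpha$, $\frac12$ on $\mathsf B_\alpha\cup\mathsf C$, and $0$ elsewhere, including the diagonal. Choose
$$Y_{il}=\mathrm j\,\Gamma_{il}\operatorname{sign}(\tau_\alpha)\min\Big\{|\cot\pi\tau_\alpha|,\ \frac{\nu\mu_{il}G_{il}}{|\Gamma_{il}|}\Big\},$$
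with $Y_{il}=0$ when $\mu_{il}\Gamma_{il}=0$. This matrix is Hermitian. Each $Y_{il}$ is an imaginary multiple of $\Gamma_{il}$, so
$$|\Gamma_{il}\pm Y_{il}|\le G_{il}\sqrt{s^2+\nu^2\mu_{il}^2}\qquad(i\ne l).$$
By the table, the off-diagonal absolute row sums of $\Gamma\pm Y$ are at most
$$F(s,\nu)=0.4s+0.183\sqrt{s^2+\nu^2}+0.317\sqrt{s^2+\nu^2/4}.$$
The function $F$ is convex, with $F(0,2.9)<0.991$ and $F(1,0.9)<0.994$. Hence $F(s,2.9-2s)<1$, and $\Gamma\pm Y\succeq0$ by diagonal dominance. The step is therefore allowed, and (15) gives
$$|\Gamma'_{il}|\le\big(|\Gamma_{il}|-\nu\mu_{il}G_{il}|\sin\pi\tau_\alpha|\big)_+.$$

No modulus increases, so we may take one step in each direction with the same $s$ and $\nu$. Call this a *round*. In every class, the two values of $\mu_{il}|\sin\pi\tau_\alpha|$ add up to at least $\frac12\sin2\pi\Delta$. A round thus replaces $s$ by $(s-\frac\nu2\sin2\pi\Delta)_+$. Equivalently, it multiplies $\nu$ by $1+\sin2\pi\Delta$, capped at $2.9$.

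Starting from $s=1$, where $\nu=0.9$, we reach $s=0$ and hence $\Gamma=I$ within
$$\Big\lceil\frac{\log(29/9)}{\log(1+\sin2\pi\Delta)}\Big\rceil=\Big(\frac{\log(29/9)}{1.6\pi}+o(1)\Big)M<0.234M\tag{16}$$
rounds.

### C. The Partition

Let $\Pi$ be the orthogonal projection onto the span of the vectors $\Phi(f_i)$. Apply the rounds above to $\Pi\Phi$, and call the result $\Psi$. The vectors $\Psi(f_i)$ are orthonormal, and
$$\|\Psi(f)\|^2+g_0(f)=1,\qquad g_0(f):=\|(I-\Pi)\Phi(f)\|^2.\tag{17}$$

List the coordinates of $\Psi$ in an orthonormal basis beginning with $\Psi(f_1),\dots,\Psi(f_r)$, followed by the coordinates of $(I-\Pi)\Phi$. By (16), all have spectrum in $[0,1.984M]^2$. Multiplying by a monomial and by unimodular constants gives $\psi_a\in\mathcal P_{0.993M}$ with $\sum_a|\psi_a|^2=1$ and $\psi_i(f_i)=1$ for $i\le r$.

It remains to localize. Let $\chi$ be the fourth power of the univariate Dirichlet kernel of degree $\lfloor M/4000\rfloor$, normalized by $\chi(0)=1$. Then $0\le\chi\le1$ and $\chi(\tau)\le C(1+M|\tau|)^{-4}$ for $|\tau|\le\frac12$. By the Fejér–Riesz theorem, $1-\chi^2=|\tilde\chi|^2$ for some $\tilde\chi$ with spectrum in $[-0.001M,0.001M]$.

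For each $i\le r$, write $(\tau_1,\tau_2)=f-f_i$ and replace $\psi_i$ by the three polynomials
$$\phi_i=\psi_i\,\chi(\tau_1)\chi(\tau_2),\qquad\psi_i\,\chi(\tau_1)\tilde\chi(\tau_2),\qquad\psi_i\,\tilde\chi(\tau_1).$$
Their squared moduli add up to $|\psi_i|^2$. The last two, together with the $\psi_a$ for $a>r$, form the members $\phi_a$ with $a>r$. This family has all the required properties. ∎

By construction, $g_0$ is the sum of some of the squares that make up $g$. Therefore $0\le L(g_0)\le L(g)$.

## APPENDIX D: PROOF OF PROPOSITION 2

We first show that $(u_k)$ is close to an exponential sum with frequencies $\Omega$. We then express a flat polynomial through products of two polynomials that each vanish on $\Omega$. Write $\vartheta=L(g)$.

### A. Approximation by an Exponential Sum

For $v\in\mathcal H^r$, put $v[k]=\sum_ie_k(f_i)v_i$ and $\|v\|^2=\sum_i\|v_i\|^2$. Extend $w$ by zero outside $W$, and call $a\in\mathbb Z^2$ *admissible* if $a+W\subset J$.

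For admissible $a$, apply $I-\Pi$ to $(\sqrt{w_k}\,u_{k+a})_{k\in W}\in\mathbb C^W\otimes\mathcal H$. By (7) and (17), the result has squared norm $L(g_0)$. This is also the squared distance to the subspace $\{\sum_i\Phi(f_i)\otimes v_i\}$. So there is $v^a\in\mathcal H^r$ with
$$\sum_kw_{k-a}\|u_k-v^a[k]\|^2=L(g_0)\le\vartheta.\tag{18}$$

The Gram matrix bound in Appendix C-A gives
$$0.1\|v\|^2\le\sum_kw_{k-a}\|v[k]\|^2\le1.9\|v\|^2.$$
Also, $|w_k-w_{k'}|\le C\|k-k'\|_\infty/M^3$. By Lemma 1(c), for admissible $a$ and $a'$,
$$\sum_k\min\{w_{k-a},w_{k-a'}\}\|v[k]\|^2\ge\big(0.1-C\|a-a'\|_\infty/M\big)\|v\|^2.$$
For $v=v^a-v^{a'}$, the left side is at most $4\vartheta$ by (18). Thus $\|v^a-v^{a'}\|^2\le80\vartheta$ whenever $\|a-a'\|_\infty\le cM$.

The admissible shifts form a square of side $O(M)$, so any two are joined by a bounded number of such moves. Fixing $v=v^{a_0}$ for one shift $a_0$, we obtain
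$$\sum_kw_{k-a}\|u_k-v[k]\|^2\le C\vartheta\qquad\text{for every admissible }a.\tag{19}$$
The admissible windows cover $J$, and $w>0$ on $W$. So $\vartheta=0$ forces $u_k=v[k]$ on $J$, which is the last assertion of the proposition.

Let $D'=\lfloor1.995M\rfloor$. Consider the nine shifts with coordinates in $\{-2M,\,-\lfloor N/2\rfloor,\,2M-N+1\}$. Every $k$ with $\|k\|_\infty\le D'$ lies at least $cM$ inside one of these windows, where $w_{k-a}\ge c/M^2$.

Define $\mathcal E:\mathcal P_{D'}\to\mathcal H$ by $\mathcal Ee_k=u_k-v[k]$, and give $\mathcal P_{D'}$ the $L^2$ norm. Then (19) yields
$$\|\mathcal E\|_{\rm HS}^2\le CM^2\vartheta,\qquad u(p)=\mathcal Ep\ \text{ for all }p\in\mathcal P_{D'}\text{ vanishing on }\Omega,\tag{20}$$
where HS denotes the Hilbert–Schmidt norm.

### B. Decomposition of a Flat Polynomial

Let $\mathcal Ip=\sum_ip(f_i)h_i$. This operator maps $\mathcal P_{D'}$ to itself and preserves values on $\Omega$. It is a contraction in $L^\infty$, and by Lemma 1(b),(c) its $L^2$ norm is at most $C$.

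Let $R\in\mathcal P_{2D}$ be flat, with $\|R\|_\infty\le1$. Since $2D\le0.998(2D'+1)$, Lemma 2 gives $R=\int\tilde R(\theta)K_\theta^2\,d\theta$, where $K_\theta=K^{D'}_\theta$ and $\|\tilde R\|_\infty\le C$.

The real polynomial $p_\theta=K_\theta-\mathcal IK_\theta$ vanishes on $\Omega$, and
$$K_\theta^2=p_\theta^2+(\mathcal IK_\theta)(2K_\theta-\mathcal IK_\theta).$$
Therefore
$$R=\int\tilde R(\theta)\,p_\theta^2\,d\theta+\sum_ih_iA_i,\tag{21}$$
where
$$A_i=2B_i-\mathcal IB_i,\qquad B_i=\int\tilde R(\theta)K_\theta(f_i)K_\theta\,d\theta.$$

By Cauchy–Schwarz, $\|B_i\|_\infty\le C$, and hence $\|A_i\|_\infty\le C$. Moreover,
$$B_i(f_i)=R(f_i)=0,\qquad\nabla B_i(f_i)=\tfrac12\nabla R(f_i)=0.$$
Every $h_l$ has zero gradient on $\Omega$. It follows that $A_i\in\mathcal P_{D'}$ and its gradient vanish at $f_i$.

### C. Bounding the Two Terms

For the integral in (21), Parseval's identity and (20) give
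$$\int L(p_\theta^2)\,d\theta=\int\|\mathcal E(I-\mathcal I)K_\theta\|^2d\theta=\frac{\|\mathcal E(I-\mathcal I)\|_{\rm HS}^2}{(2D'+1)^2}\le C\vartheta.\tag{22}$$
The integrand is nonnegative and $\tilde R$ is bounded, so this term contributes at most $C\vartheta$ to $|L(R)|$.

For the sum, fix $i$ and let $\sigma_{i\alpha}(f)=M\big(e^{\mathrm j2\pi(f^{(\alpha)}-f_i^{(\alpha)})}-1\big)$. Define the divided differences
$$\mathcal D_1p=\frac{p(f)-p(f_i^{(1)},f^{(2)})}{\sigma_{i1}},\qquad\mathcal D_2p=\frac{p(f_i^{(1)},f^{(2)})-p(f_i)}{\sigma_{i2}}.$$
They map $\mathcal P_{D'}$ to itself. Their $L^\infty$ operator norms are at most $C$, by Lemma 1(a) and the bound $|\sigma_{i\alpha}|\ge4M|f^{(\alpha)}-f_i^{(\alpha)}|$.

We have $p=p(f_i)+\sum_\alpha\sigma_{i\alpha}\mathcal D_\alpha p$, and $(\mathcal D_\alpha p)(f_i)$ is a multiple of $\partial_\alpha p(f_i)$. Applying this identity twice to $A_i$ gives
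$$h_iA_i=\sum_{\alpha,\beta\in\{1,2\}}(\mathcal D_\beta\mathcal D_\alpha A_i)\,(\phi_i\sigma_{i\alpha})\,\overline{(\phi_i\bar\sigma_{i\beta})},\qquad\|\mathcal D_\beta\mathcal D_\alpha A_i\|_\infty\le C.\tag{23}$$

Now let $A\in\mathcal P_{D'}$ and $p,q\in\mathcal P_M$. Since $D'\le0.998(2M+1)$, Lemma 2 applies with $\ell=M$. The products $pK^M_\theta$ and $qK^M_\theta$ lie in $\mathcal P_{2M}$, and $\int\|u(pK_\theta^M)\|^2d\theta=L(|p|^2)$. By (7) and Cauchy–Schwarz,
$$|L(Ap\bar q)|=\Big|\int\tilde A(\theta)\,\big\langle u(pK^M_\theta),u(qK^M_\theta)\big\rangle\,d\theta\Big|\le C\|A\|_\infty\sqrt{L(|p|^2)\,L(|q|^2)}.$$

The last two factors in (23) lie in $\mathcal P_M$ and vanish on $\Omega$. Hence, by (20),
$$|L(h_iA_i)|\le C\sum_\alpha L(|\phi_i\sigma_{i\alpha}|^2)=C\sum_\alpha\|\mathcal E(\phi_i\sigma_{i\alpha})\|^2.$$

By (8), $|\phi_i\sigma_{i\alpha}|\le C(1+M|f-f_i|)^{-3}$. Lemma 1(b) shows that the map $a\mapsto\sum_ia_i\phi_i\sigma_{i\alpha}$ has norm at most $C/M$ from $\ell_2$ to $L^2$. Composing it with $\mathcal E$ and taking the Hilbert–Schmidt norm gives
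$$\sum_i|L(h_iA_i)|\le CM^{-2}\|\mathcal E\|_{\rm HS}^2\le C\vartheta.\tag{24}$$
Equations (21), (22) and (24) give $|L(R)|\le C\vartheta$, which proves (9). ∎
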